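# LOCAL ANTITHETIC SAMPLING FROM DISTRIBUTIONS WITH A UNIFORM COMPONENT

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a distribution on $[0,1]^d$ that dominates a positive multiple of the uniform distribution. It need not be smooth, be a product, or have a density. We construct $n$ dependent points, each distributed as $\mu$, whose plain average is exact for the continuous piecewise polynomials of a given degree on the binary grids of every shape with $N=2^m$ cells. For fixed dimension and degree, $n=O(N(\log N)^{d+2})$ points suffice, and some such $\mu$ need order $N(\log N)^{d-1}$. For any fixed $\varepsilon>0$, the variance can be kept within a factor $1+\varepsilon$ of that of Monte Carlo with all of these functions as optimal control variates, for every $f\in L^2(\mu)$.

If $f$ has bounded mixed derivatives of order $\alpha$ in each variable and the degree is at least $\alpha$, then, apart from logarithmic factors, the error is $O(n^{-\alpha})$ with probability one and the root mean squared error is $O(n^{-\alpha-1/2})$. These are the exponents of higher order quasi-Monte Carlo for the uniform distribution. The second rate can fail for a density that vanishes on one face of the cube.

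**1. Introduction.** An expectation $I=\int f\,d\mu$ is commonly estimated by an average $\hat I=n^{-1}\sum_{i=1}^n f(x_i)$ in which every $x_i$ has distribution $\mu$. Independent points give a root mean squared error (RMSE) of order $n^{-1/2}$. Antithetic sampling [16] and randomized quasi-Monte Carlo keep the equal weights and the marginal distributions, and change only the dependence among the points.

For uniform $\mu$ on $[0,1]^d$, dependence can achieve a great deal. Haber [14] paired each point with its reflection in a small cube. Scrambled nets attain an RMSE near $n^{-3/2}$ [22], and Owen [23] improved this to nearly $n^{-3/2-1/d}$ by reflecting them locally. He also proposed *monomial nets*, which integrate linear functions exactly over all elementary intervals of volume $1/N$, whatever their shape. In base 2 and $d=2$ his construction takes $2N^2$ points. Dick [11] later used digit interlacing to reach the optimal exponent $\alpha+1/2$ for mixed smoothness $\alpha$. Optimal exponents are also attained by weighted rules [7, 26] and by medians [24].

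These methods reach a nonuniform $\mu$ through a change of variable or through importance weights. Either device puts the roughness of $\mu$ into the integrand, and the higher order rates are then lost. Methods that work directly with $\mu$ are of three kinds. Discrepancy methods give equal weight rules for any $\mu$, with error $n^{-1}$ up to logarithms [1, 2]. Kernel thinning [13] is related. Rules with unequal weights can go well past $n^{-1}$; see [20] for recent optimal results with positive weights. Finally, there are exact equal weight rules. Their optimal size is known for polynomials of a given total degree on spheres [5] and for doubling weights [9], but that size grows like the $d$th power of the degree. Kane's theorem for general function spaces [18, Theorem 4] asks for at least order $N^2$ points in the spaces that we need. We know of no earlier equal weight rule, random or not, that attains the mixed smoothness exponents for $\alpha\ge2$ and $d\ge2$ when $\mu$ has a general density between two positive constants.

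Unlike digit interlacing, the monomial net property makes sense for any $\mu$. This paper constructs a continuous version of monomial nets for every $\mu\ge c\,U[0,1]^d$ with $c>0$. The main result, Theorem 2, gives such nets in every dimension and of every degree, using $O(N(\log N)^{d+2})$ points that are each distributed as $\mu$. For every $f\in L^2(\mu)$ they satisfy
$$\operatorname{Var}(\hat I)\le\frac{1+\varepsilon}{n}\min_g\operatorname{Var}_\mu(f-g),$$
where $g$ ranges over the piecewise polynomials that are integrated exactly. The implied constant depends only on $d$, the degree, $c$ and $\varepsilon$. It follows in Theorem 3 that integrands with bounded mixed derivatives of order $\alpha$ have error $n^{-\alpha}$ and RMSE $n^{-\alpha-1/2}$, up to logarithms, when the degree is at least $\alpha$. For uniform $\mu$ these rates are not new. The contribution is that they need no regularity of $\mu$ beyond the lower bound.

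The method applies the antithetic idea one binary digit at a time. Two groups of points take turns drawing their next digits. Each group biases its digits so as to cancel the random error that the other group has just made. That error has mean zero, so the digits of any one point remain fair, while the total error is passed to ever finer scales and vanishes in the limit. Biasing random choices against a current error is familiar from online discrepancy algorithms [3, 12]. The task here is to make the cancellation exact without disturbing the marginal distributions.

Section 2 gives notation and the known results that we use. Section 3 defines binary digits along a random path. Section 4 presents the sampling scheme. Section 5 bounds its variance, corrects its marginal distributions and proves a theorem for general function spaces. Section 6 applies that theorem on the cube and shows what cannot be improved. Section 7 discusses high dimensions and some limitations.

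**2. Background and notation.** Components of $x\in[0,1]^d$ are written $x^j$. We write $\mu(f)=\int f\,d\mu$. The reference distribution is $\nu$, which on the cube is always uniform, and $\|f\|^2=\nu(f^2)$. For vectors, $|v|$ is the Euclidean norm, $|v|_\infty$ is the maximum norm and $e_i$ is a coordinate vector. Matrices carry the operator norm and the semidefinite order $\preceq$. The constant $C$ may change from line to line. It is absolute in Sections 3 to 5. Elsewhere it may depend on $d$ and the degree $r$, and any further dependence is stated.

2.1. *Monomial nets.* For a vector $\kappa=(k_1,\dots,k_d)$ of nonnegative integers, put $|\kappa|=\sum_jk_j$. The elementary intervals of shape $\kappa$ are the boxes $\prod_j[t_j2^{-k_j},(t_j+1)2^{-k_j})$ with integers $0\le t_j<2^{k_j}$. Fix $r\ge1$. Let $\mathcal P_k$ be the space of continuous functions on $[0,1]$ that are polynomials of degree at most $r$ between consecutive multiples of $2^{-k}$, and put
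$$\mathcal S_{m,r}=\sum_{|\kappa|\le m}\mathcal P_{k_1}\otimes\cdots\otimes\mathcal P_{k_d}.$$

DEFINITION 1. The points $x_1,\dots,x_n$ are a *continuous monomial net* for $\mu$, of level $m$ and degree $r$, if $n^{-1}\sum_ig(x_i)=\mu(g)$ for all $g\in\mathcal S_{m,r}$.

Step functions have to be left out, because the $\mu$-probability of an elementary interval need not be a multiple of $1/n$.

Let $\mathcal W_0=\mathcal P_0$, and let $\mathcal W_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. Then $\mathcal S_{m,r}$ is the orthogonal sum of the spaces $\mathcal W_\kappa=\bigotimes_j\mathcal W_{k_j}$ over $|\kappa|\le m$. Expanding in Legendre polynomials shows that a univariate piecewise polynomial of degree at most $r$ and mesh $2^{-k}$ satisfies
$$\sup g^2\le(r+1)^22^k\|g\|^2.\tag{1}$$
A bound $\sup g^2\le K\|g\|^2$ on a finite dimensional space is equivalent to $\sum_a\phi_a(x)^2\le K$ for an orthonormal basis $\phi_a$. So such bounds multiply under tensor products, and the dimension is at most $K$.

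2.2. *Smoothness.* For an integer $\alpha\ge1$ and a continuous $f$, let $\|f\|_{\alpha,p}$ be the largest $L^p(\nu)$ norm among the weak partial derivatives of $f$ of order at most $\alpha$ in each variable. The following sparse grid estimates are standard; see [6] for background.

LEMMA 1. *For $1\le\alpha\le r$,*
$$\min_{g\in\mathcal S_{m,r}}\sup|f-g|\le C2^{-\alpha m}(m+1)^{d-1}\|f\|_{\alpha,\infty},\qquad\min_{g\in\mathcal S_{m,r}}\|f-g\|\le C2^{-\alpha m}\|f\|_{\alpha,2}.$$

PROOF. Interpolate in $\mathcal P_k$ at $r+1$ equispaced nodes per cell, including the endpoints. Let $\Delta_k$ be the difference of the interpolants at levels $k$ and $k-1$, with $\Delta_0$ the interpolant at level 0. For $k\ge1$, Peano's theorem writes $\Delta_kf(x)$ as an integral of $f^{(\alpha)}$ against a kernel of $L^1$ norm at most $C2^{-\alpha k}$. The tensor products therefore satisfy $\sup|\Delta_\kappa f|\le C2^{-\alpha|\kappa|}\|f\|_{\alpha,\infty}$. Summing over $|\kappa|>m$ gives the first bound.

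Now let $\Delta_k$ be the orthogonal projection on $\mathcal W_k$. Because $\alpha<r+1$, Jackson's inequality and the Besov description of the $L^2$ Sobolev norm [10] give $\sum_k4^{\alpha k}\|\Delta_kf\|^2\le C\|f\|_{\alpha,2}^2$ when $d=1$. Applying this to one coordinate at a time gives $\sum_\kappa4^{\alpha|\kappa|}\|\Delta_\kappa f\|^2\le C\|f\|_{\alpha,2}^2$, and the second bound follows. □

2.3. *Random signs and random matrices.* We use the analysis by Harshaw, Sävje, Spielman and Zhang [17] of the Gram–Schmidt walk of [4]. Given vectors $v_1,\dots,v_k$ of norm at most 1 and $0<\varepsilon<1$, the walk produces $\sigma\in\{\pm1\}^k$ with mean zero such that, for all vectors $a$ and $\theta$,
$$E\exp\Big(\sqrt{1-\varepsilon}\,\langle a,\sigma\rangle+\sqrt\varepsilon\,\Big\langle\theta,\sum_i\sigma_iv_i\Big\rangle\Big)\le\exp\Big(\frac{|a|^2+|\theta|^2}{2}\Big).\tag{2}$$

We also use two results from Tropp [25] on symmetric $D\times D$ matrices. For fixed $B,W_i$ and independent fair signs $\chi_i$,
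$$E\operatorname{tr}\exp\Big(B+\sum_i\chi_iW_i\Big)\le\operatorname{tr}\exp\Big(B+\frac12\sum_iW_i^2\Big).\tag{3}$$
For independent mean zero $X_i$ with $\|X_i\|\le R$ and $\|\sum_iEX_i^2\|\le v$, Bernstein's inequality is
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>z\Big)\le2D\exp\Big(-\frac{z^2/2}{v+Rz/3}\Big).\tag{4}$$

**3. Binary digits along a path.** In this section and the next two, $\nu$ is a distribution on a standard Borel space $\Omega$. Let $\gamma:\mathbb R\to\Omega$ be a jointly measurable stationary random path with $\gamma(0)\sim\nu$. For $f\in L^2(\nu)$, and $U\sim U[0,1]$ independent of $\gamma$, define
$$\omega_h(f)^2=E\operatorname{Var}\big(f(\gamma(hU))\mid\gamma\big).$$

DEFINITION 2. Let $K,P,L\ge1$. A space $V$ of bounded Borel functions with $\nu$-mean zero, of finite dimension $D$, is *$(K,P,L)$-regular* if the following hold for all $g\in V$.

(R1) $\sup g^2\le K\|g\|^2$ and $\|g\|^2\le P\omega_1(g)^2$.

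(R2) On every path, $|g(\gamma(s))-g(\gamma(s'))|^2\le K\omega_h(g)^2$ whenever $|s-s'|\le h\le1$.

(R3) On every path $g\circ\gamma$ is locally absolutely continuous. Its derivative is a stationary process $\dot g$ with $E(\dot g(s)-\dot g(0))^2\le L|s|\,E\dot g(0)^2<\infty$.

Fix such a space and an integer $n\ge2$, and put $J=\lceil\log_2(Ln^8)\rceil$. We generate a point from a *seed* and a sequence of *signs*. The seed consists of a path $\gamma$ and an independent integer $k$, uniform on $\{0,\dots,J-1\}$. Start from $Q_0=[0,2^{-k})$. Let $Q_{\ell+1}$ be the right half of $Q_\ell$ if the sign $\chi_\ell$ is $+1$, and the left half otherwise. These intervals shrink to a number $s$, and the point is $\gamma(s)$. The random offset $k$ lets the first sign act at any one of $J$ scales.

Under the *fair law* the signs are independent, fair and independent of the seed, and then $\gamma(s)\sim\nu$. Let $H_Qf$ be half of the difference between the averages of $f\circ\gamma$ over the right and left halves of $Q$. Write $H_\ell=H_{Q_\ell}$, and let $\bar f$ be the average of $f\circ\gamma$ over $Q_0$. The Haar expansion
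$$f(\gamma(s))=\bar f+\sum_{\ell\ge0}\chi_\ell H_\ell f\tag{5}$$
is an orthogonal series under the fair law. For $f\in V$ it holds for every sequence of signs, by continuity. Define $\|f\|_\ell^2=E(H_\ell f)^2$ under the fair law.

LEMMA 2. *For $f\in L^2(\nu)$ and $g\in V$,*
$$\|f\|_\ell\le2\|f\|_{\ell+1},\qquad\sum_\ell\|f\|_\ell^2\le\|f\|^2,\qquad J\|f\|_0^2\le\|f\|^2,\tag{6}$$
$$\|g\|^2\le2PJ\|g\|_0^2,\qquad(H_\ell g)^2\le KJ\|g\|_\ell^2.\tag{7}$$
*There is a function $\zeta\ge0$ of the seed and signs, with $E\zeta^2\le16Dn^{-8}$ under the fair law, such that*
$$|2^{\ell-J}H_\ell g-H_Jg|\le\zeta\|g\|_J\qquad\text{for all }\ell\ge J\text{ and }g\in V.\tag{8}$$

PROOF. Let $\eta_h^2=E(H_{[0,h)}f)^2$. Stationarity and the Haar expansion give
$$\omega_h(f)^2=\sum_{i\ge0}\eta_{h2^{-i}}^2,\qquad\|f\|_\ell^2=\frac1J\sum_{k=0}^{J-1}\eta_{2^{-k-\ell}}^2.$$
Writing both sides in terms of the averages over the four quarters of $[0,h)$ shows that
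$$H_{[0,h)}=\tfrac12H_{[0,h/2)}+H_{[h/4,3h/4)}+\tfrac12H_{[h/2,h)}.$$
Hence $\eta_h\le2\eta_{h/2}$, which is the first part of (6). The second part follows from (5), and the third from $\omega_1(f)\le\|f\|$.

Now take $f=g\in V$ and put $\beta^2=E\dot g(0)^2$. If $Q$ has length $h$, then $(4/h)H_Qg$ is the average of $\dot g$ under the triangular probability density on $Q$. By (R3) it is within $\sqrt{Lh}\,\beta$ of $\dot g(s)$ in root mean square, for any $s\in Q$. When $h\le2^{1-J}$ we have $Lh\le1/100$, and so $0.9\beta\le4\eta_h/h\le1.1\beta$. For such $h$ it follows that $\sum_{i\ge1}\eta_{h2^{-i}}^2\le\eta_h^2$. Taking $h=2^{1-J-\ell}$ gives
$$\omega_{2^{-\ell}}(g)^2\le2J\|g\|_\ell^2.$$
Together with (R1) and (R2), this proves (7). In particular each $\|\cdot\|_\ell$ is a norm on $V$.

Given $k$, both $2^\ell H_\ell g$ and $2^{\ell+1}H_{\ell+1}g$ equal $2^{-k-2}$ times a weighted average of $\dot g$ over $Q_\ell$. Their difference has conditional root mean square at most $2^{-k-2}(L2^{-\ell})^{1/2}\beta$, while that of $2^JH_Jg$ is at least $0.9\cdot2^{-k-2}\beta$. Let $g_1,\dots,g_D$ be orthonormal for $\|\cdot\|_J$, and put
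$$\zeta=\sum_{\ell\ge J}\Big(\sum_a\big(2^{\ell+1-J}H_{\ell+1}g_a-2^{\ell-J}H_\ell g_a\big)^2\Big)^{1/2}.$$
Then (8) holds by Cauchy–Schwarz, and
$$(E\zeta^2)^{1/2}\le\frac{10}{9}\sum_{\ell\ge J}(DL2^{-\ell})^{1/2}\le4\sqrt D\,n^{-4}.\qquad\square$$

The first inequality in (6) is the reason that the method works. An error made by one digit is never much larger than what the next digit can correct.

**4. Sequential antithetic sampling.** Suppose that $\mu\ge c\nu$ with $c>0$, and let $0<\varepsilon\le1/2$. For a sufficiently large absolute constant $C_1$, define $q$ by the first relation below and assume the second:
$$q=\lceil C_1\varepsilon^{-1}PKJ^2\log n\rceil,\qquad8Pq\le\varepsilon^2cn.\tag{9}$$
This forces $n\ge C_1$, and $D$, $K$ and $J$ are all at most $n$. Put $p=n-1-2q$, and define $\mu'$ by
$$(n-1)\mu=p\mu'+2q\nu.$$
Because $2q\le c(n-1)/2$, the measure $\mu'$ is a probability distribution and $\mu'\le2\mu$.

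The sample has three parts. There are $p$ *passive* points from $\mu'$, which carry all of the roughness of $\mu$. There are $2q$ *steered* points, generated digit by digit. One more point, the *anchor*, is used in Section 5 to correct the marginal distributions.

4.1. *Two sampling lemmas.* The passive points come from repeated halving, in the manner of [1] and [13].

LEMMA 3. *There are independent $u_1,\dots,u_M\sim\mu'$ with $M\le2p^2$, and a random subsample $y_1,\dots,y_p$ of them, for which $S(f)=\sum_if(y_i)-p\mu'(f)$ has the following properties. For $f\in L^2(\mu')$,*
$$ES(f)=0,\qquad ES(f)^2\le\frac{p+1}{1-\varepsilon}\,\mu'(f^2).\tag{10}$$
*For $g\in V$, $z>0$ and each $i\le M$,*
$$\Pr(|S(g)|>z\mid u_i)\le4\exp\Big(-\frac{\varepsilon z^2}{CK\|g\|^2}\Big).\tag{11}$$

PROOF. Take $M=2^ap$ with $p\le2^a<2p$. When $2^bp$ points remain, let $S_b(f)$ be $2^{-b}$ times the sum of $f$ over them, minus $p\mu'(f)$. Pair these points uniformly at random as $(y_i,y_i')$. Apply (2) with $v_i=(\phi(y_i)-\phi(y_i'))/(2\sqrt K)$, where the components of $\phi$ are an orthonormal basis of $V$. Keep $y_i$ if $\sigma_i=1$, and keep $y_i'$ otherwise. Then
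$$S_{b-1}(f)-S_b(f)=2^{-b}\sum_i\sigma_i\big(f(y_i)-f(y_i')\big),$$
so $S_a,\dots,S_0=S$ is a mean zero martingale.

A random pair from $2^bp\ge2p$ points satisfies $E(f(y_i)-f(y_i'))^2\le2(1+1/p)\mu'(f^2)$. By (2), the displayed increment then has second moment at most $2^{-b}(p+1)\mu'(f^2)/(1-\varepsilon)$. Also $ES_a(f)^2\le2^{-a}p\mu'(f^2)$. Summing gives (10).

For $g\in V$, (2) shows that the increment is conditionally sub-Gaussian with variance parameter $4^{1-b}K\|g\|^2/\varepsilon$. Given $u_i$, the variable $S_a(g)$ is a constant of size at most $2\sqrt K\|g\|$ plus a centered sum. By Hoeffding's lemma that sum is sub-Gaussian with variance parameter $4^{-a}MK\|g\|^2\le K\|g\|^2$. This proves (11). □

The scheme has infinitely many steps, so we cannot allow a fixed chance of an oversized bias at each one. The next lemma removes a rare event without changing any mean.

LEMMA 4. *Let $b\in[-1/2,1/2]^q$. Suppose that independent signs with mean $b$ fall outside $\mathcal G\subseteq\{\pm1\}^q$ with probability at most $1/(16q^2)$. Then there is a random $\sigma\in\mathcal G$ with mean $b$ such that $\xi=\sigma-b$ satisfies*
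$$E\langle\xi,v\rangle^2\le2|v|^2,\qquad E\operatorname{tr}\exp\Big(B+\sum_i\xi_iW_i\Big)\le\exp\Big(8\Big\|\sum_iW_i^2\Big\|\Big)\operatorname{tr}\exp B\tag{12}$$
*for all vectors $v$ and all symmetric matrices $B,W_i$.*

PROOF. Let $E_b$ refer to the independent signs. The vector $\psi$ with $\psi_0=1$ and $\psi_i=\xi_i/(1-b_i^2)^{1/2}$ has orthonormal components, and $|\psi|^2\le4q$. So $\Gamma=E_b(1_{\mathcal G}\psi\psi^{\mathsf T})$ is within $1/(4q)$ of the identity. Put $w=1_{\mathcal G}\langle\Gamma^{-1}e_0,\psi\rangle$. Since $|\Gamma^{-1}e_0-e_0|\le1/(2q)$, we have $0\le w\le2$. Also $E_b(w\psi)=e_0$. Thus $w$ is the density of a law on $\mathcal G$ with mean $b$, and the first bound holds.

Let $F$ be convex. Subtracting a supporting affine function at 0 does not change $EF(\xi)-E_bF(2\xi)$, so assume $F\ge F(0)=0$. Then $EF(\xi)\le2E_bF(\xi)\le E_bF(2\xi)$. By Jensen's inequality this is at most $E_bF(2(\sigma-\sigma'))$, where $\sigma'$ is an independent copy of $\sigma$. The components of $2(\sigma-\sigma')$ are independent, symmetric and bounded by 4. Take $F$ to be the trace exponential, condition on the absolute values of these components, and apply (3). □

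4.2. *The scheme.* Fix an anchor $x\in\Omega$, and write $\lambda_x(f)=f(x)-\mu(f)$. Draw the passive points by Lemma 3. Independently, draw $2q$ independent seeds, forming groups 0 and 1 of size $q$. Let $Z_\iota(f)$ be the sum of $\bar f-\nu(f)$ over group $\iota$.

At step $t=2\ell+\iota$ we draw the vector $\sigma_t\in\{\pm1\}^q$ of the $\ell$th signs in group $\iota$. Let $A_tf\in\mathbb R^q$ list the values of $H_\ell f$ in that group, and write $\|f\|_{(t)}=\|f\|_\ell$. By (5), the average over all $n$ points satisfies
$$n(\hat I-\mu(f))=\lambda_x(f)+S(f)+Z_0(f)+Z_1(f)+\sum_{t\ge0}\langle\sigma_t,A_tf\rangle.\tag{13}$$
Let $\mathcal F_t$ be generated by the $u_i$, the passive points, the seeds and $\sigma_0,\dots,\sigma_{t-1}$. Because the groups alternate, both $A_t$ and $A_{t+1}$ are $\mathcal F_t$-measurable.

Call step $t$ *stable* if
$$\tfrac12\sqrt q\,\|g\|_{(t)}\le|A_tg|\le2\sqrt q\,\|g\|_{(t)}\qquad\text{for all }g\in V.$$
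This is the usual stability condition for least squares, as in [8]. At a stable step, let $\Pi_tv$ be the $g\in V$ that minimizes $|A_tg-v|$, so that $\Pi_tA_tg=g$. At an unstable step put $\Pi_t=0$. In both cases
$$\|\Pi_tv\|_{(t)}\le\frac{2|v|}{\sqrt q},\qquad\|\Pi_te_i\|_{(t)}\le\frac{4\sqrt{KJ}}{q}.\tag{14}$$
The first bound holds because $A_t\Pi_t$ is an orthogonal projection. For the second, $g=\Pi_te_i$ satisfies $|A_tg|^2=(A_tg)_i\le\sqrt{KJ}\|g\|_{(t)}$ by (7).

Put $T_t=A_t\Pi_{t+1}$ if steps $t$ and $t+1$ are both stable, and $T_t=0$ otherwise. This $q\times q$ matrix is $\mathcal F_t$-measurable, and (6) and (14) give
$$\|T_t\|\le8,\qquad|T_te_i|\le16\sqrt{KJ/q}.\tag{15}$$

For a linear functional $\lambda$ on $V$, let $\Pi_t^*\lambda$ be the vector with components $\lambda(\Pi_te_i)$. Write $[v]=v$ if $|v|_\infty\le1/32$, and $[v]=0$ otherwise. The initial biases are
$$a_0=-\Pi_0^*\lambda_x-[\Pi_0^*(S+Z_1)],\qquad a_1=-[\Pi_1^*Z_0],\qquad a_t=0\quad(t\ge2).$$
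Thus each group corrects the seed error of the other group. From (7) and (14),
$$\|\Pi_\iota e_i\|^2\le32PKJ^2/q^2,\qquad\iota=0,1.\tag{16}$$
Since $|\lambda_x(g)|\le2\sqrt K\|g\|$, it follows that $|\Pi_0^*\lambda_x|_\infty\le1/32$, and hence $|a_t|_\infty\le1/16$.

Now define recursively
$$b_t=a_t-T_{t-1}^{\mathsf T}\xi_{t-1},\qquad\xi_t=\sigma_t-b_t,\tag{17}$$
where $b_0=a_0$. Given $\mathcal F_t$, draw $\sigma_t$ by Lemma 4, with mean $b_t$ and with
$$\mathcal G=\{\sigma:|T_t^{\mathsf T}(\sigma-b_t)|_\infty\le1/4\}.$$
The lemma always applies. The preceding step ensures that $|b_t|_\infty\le1/2$. By (15) and Hoeffding's inequality, independent signs miss $\mathcal G$ with probability at most $2q\exp(-q/(CKJ))\le1/(16q^2)$.

We say that the scheme *succeeds* if every step is stable and neither bracket $[\,\cdot\,]$ alters its argument.

LEMMA 5. *If the scheme succeeds, then $\hat I=\mu(g)$ for every $g\in V$. Conditionally on $\mathcal F_0$ alone, the signs of the $i$th point of group $\iota$ are independent, the first has mean $(a_\iota)_i$, and the others are fair.*

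PROOF. On success we have $\langle a_0,A_0g\rangle=-(\lambda_x+S+Z_1)(g)$ and $\langle a_1,A_1g\rangle=-Z_0(g)$. We also have $T_{t-1}A_tg=A_{t-1}g$. Substitute $\sigma_t=a_t+\xi_t-T_{t-1}^{\mathsf T}\xi_{t-1}$ into (13). The right side, summed through step $t\ge1$, telescopes to $\langle\xi_t,A_tg\rangle$. This is at most $4q\|g\|_{(t)}$ in size, and it tends to zero by (6).

For $t\ge1$, equation (17) gives $E(\sigma_t\mid\mathcal F_{t-1})=a_t$, and $E(\sigma_0\mid\mathcal F_0)=a_0$. The earlier signs of the group that moves at step $t$ are $\mathcal F_{t-1}$-measurable. This proves the second claim. □

So, given the passive sample, the seed and signs of one steered point have density at most 2 with respect to the fair law. In particular the series (13) converges in mean square for every $f\in L^2(\mu)$.

LEMMA 6. *For every anchor and every $i\le M$, the scheme fails with conditional probability at most $n^{-6}$ given $u_i$. Given the seeds of group $\iota$, each component of the bracketed term in $a_\iota$ has conditional mean at most $n^{-4}$ in absolute value.*

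PROOF. *The brackets.* Condition on the seeds of group $\iota$. Then each $g=\Pi_\iota e_j$ is fixed, while $S$ and $Z_{1-\iota}$ keep their distributions. The variable $Z_{1-\iota}(g)$ is a sum of independent centered terms. By (16) and (9), their total variance is at most $q\|g\|^2\le32/(C_1\log n)$, and each is bounded by $\sqrt K\|g\|\le6/(C_1\log n)$. Apply (4) to this sum and (11) to $S(g)$. For large $C_1$, the bracket alters its argument with probability at most $n^{-8}$, and this remains true given $u_i$. Each component of the argument has mean zero and second moment at most 1. Cauchy–Schwarz now gives the second claim of the lemma.

*Levels $\ell\le J$.* From here on, condition on the $u_i$ and the passive points. Fix a group $\iota$ and a level $\ell\le J$. For one point let $Y=vv^{\mathsf T}$, where $v$ lists $H_\ell g$ over a $\|\cdot\|_\ell$-orthonormal basis of $V$. Then $0\preceq Y\preceq KJ\,\mathrm{Id}$ by (7), and $Y$ has mean $\mathrm{Id}$ under the fair law.

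Let $Y^{(s)}$ be the conditional mean of $Y$ under the fair law, given the seed and the first $s$ signs. Then $Y^{(s+1)}=Y^{(s)}\pm W^{(s)}$ according to the next sign, where $W^{(s)}$ depends only on the seed and the first $s$ signs. Both possible values lie between $0$ and $KJ\,\mathrm{Id}$. Averaging their squares gives
$$(W^{(s)})^2\preceq KJ\,Y^{(s)},\qquad\text{and also}\qquad-Y^{(s)}\preceq W^{(s)}\preceq Y^{(s)}.\tag{18}$$
Let $G_s=\sum_iY_i^{(s)}$, summed over the group. By (4), $\|G_0-q\,\mathrm{Id}\|\le q/8$ except with probability $2D\exp(-q/(CKJ))$. With $t=2s+\iota$,
$$G_{s+1}-G_s=\sum_i\big(a_t+\xi_t-T_{t-1}^{\mathsf T}\xi_{t-1}\big)_iW_i^{(s)}.$$
The term in $a_t$ occurs only for $s=0$. By (18) its norm is at most $\|G_0\|/16$, which is at most $q/8$ on the event above.

The other two terms are the increments of two matrix martingales, because $W_i^{(s)}$ is $\mathcal F_{t-1}$-measurable (or $\mathcal F_0$-measurable, if $t=0$). Stop both at the first $s$ with $\|G_s-q\,\mathrm{Id}\|>q/2$. Until then, $\|\sum_i(W_i^{(s)})^2\|\le3KJq/2$ by (18). The second martingale has coefficients $W_j'=-\sum_i(T_{t-1})_{ji}W_i^{(s)}$. For any vector $z$, (15) gives $\sum_j|W_j'z|^2\le64\sum_i|W_i^{(s)}z|^2$, and so $\|\sum_j(W_j')^2\|\le96KJq$.

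Each martingale has at most $J$ increments. Iterating (12) shows that either stopped martingale $X_s$ satisfies $E\operatorname{tr}\exp(\theta X_s)\le D\exp(C\theta^2KJ^2q)$ for all real $\theta$. Hence
$$\Pr(\|X_s\|>q/8)\le2D\exp\big(-q/(CKJ^2)\big).$$
Outside these events the four contributions add to at most $q/2$, so no stopping occurs. Take a union bound over $s$, $\ell$ and $\iota$. For large $C_1$, with probability at least $1-n^{-8}$,
$$\tfrac12q\|g\|_\ell^2\le|A_{2\ell+\iota}g|^2\le\tfrac32q\|g\|_\ell^2\qquad(\ell\le J,\ \iota=0,1,\ g\in V).\tag{19}$$

*Levels $\ell>J$.* By Lemmas 2 and 5, the average of $\zeta^2$ over a group has mean at most $32n^{-7}$. So both averages are at most $1/100$, except with probability $6400n^{-7}$. In that case (8) and (19) give
$$0.6\,\|g\|_J\le2^{\ell-J}q^{-1/2}|A_{2\ell+\iota}g|\le1.4\,\|g\|_J$$
for every $\ell>J$. By (8) again, $2^{\ell-J}\|g\|_\ell$ lies between $0.9\|g\|_J$ and $1.1\|g\|_J$. All of these steps are therefore stable. The failure probabilities add to at most $n^{-6}$, because $n\ge C_1$. □

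**5. Variance and marginal distributions.** We first show that steering adds little variance, even for integrands that are far from $V$.

LEMMA 7. *For every anchor $x$ and every Borel $f\in L^2(\mu)$,*
$$E\big(n(\hat I-\mu(f))-\lambda_x(f)-S(f)\big)^2\le CPq\|f\|^2.$$

PROOF. By (13) and (17), the quantity being squared is
$$\sum_{\iota=0,1}\big(Z_\iota(f)+\langle a_\iota,A_\iota f\rangle\big)+\sum_t\langle\xi_t,A_tf\rangle-\sum_t\langle\xi_t,T_tA_{t+1}f\rangle.$$
We have $EZ_\iota(f)^2\le q\|f\|^2$. The last two sums are martingales. By (12), (15), Lemma 5 and (6), their second moments are at most
$$C\sum_tE|A_tf|^2\le Cq\sum_\ell\|f\|_\ell^2\le Cq\|f\|^2.$$

The function $g_\iota=\Pi_\iota A_\iota f$ depends only on the seeds of group $\iota$. By (7), (14) and (6),
$$E\|g_\iota\|^2\le8PJ\|f\|_0^2\le8P\|f\|^2.$$
Whether or not the brackets truncate,
$$|\langle a_0,A_0f\rangle|\le|\lambda_x(g_0)|+|S(g_0)|+|Z_1(g_0)|,\qquad|\langle a_1,A_1f\rangle|\le|Z_0(g_1)|.$$
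In each term the functional is independent of its argument. By (11), the second moments are at most $C(K/\varepsilon+q)E\|g_\iota\|^2\le CPq\|f\|^2$. □

The marginal distributions are not yet right, because of the anchor, the brackets and the possibility of failure. One choice of distribution for the anchor corrects all three.

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $V$ be $(K,P,L)$-regular, let $\mu\ge c\nu$ be a probability distribution with $c>0$, and let $0<\varepsilon\le1/2$. Suppose that $n\ge2$ and*
$$n\ge C\varepsilon^{-3}c^{-1}P^2K(\log nL)^3.\tag{20}$$
*Then there are exchangeable random points $x_1,\dots,x_n$, each distributed as $\mu$, such that with probability one $\hat I=\mu(g)$ for all $g\in V$, and*
$$\operatorname{Var}(\hat I)\le\frac{1+\varepsilon}{n}\min_{g\in V}\operatorname{Var}_\mu(f-g)\qquad\text{for all }f\in L^2(\mu).$$

PROOF. Condition (20) implies (9). It is enough to obtain the factor $1+C\varepsilon$ and then rescale $\varepsilon$.

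*Marginal distributions.* The *intensity* of a random sample is the measure that gives the expected number of its points in each set. Taking expectations in (13) shows that the scheme with anchor $x$ has intensity
$$\delta_x+(n-1)\mu+\mathcal L\lambda_x+\beta,\qquad\text{where }(\mathcal L\lambda)(f)=-E\lambda(\Pi_0A_0f).$$
Here $\beta$ is the signed measure contributed by the two brackets. Both $\mathcal L\lambda$ and $\beta$ vanish on constants. For $f\ge0$ we have $|H_0f|\le\bar f$, so Lemma 6 gives $|\beta|\le2qn^{-4}\nu\le n^{-3}\mu$.

Split this intensity as $\Lambda_x+\Phi_x$, the contributions from success and from failure. Define the nonnegative kernel $F_x=\Phi_x+n^{-3}\mu-\beta$. Then
$$\Lambda_x=\delta_x+(n-1+n^{-3})\mu+\mathcal L\lambda_x-F_x,\tag{21}$$
and $F_x(\Omega)\le n^{-5}+n^{-3}\le1/2$. For a measure $\rho$, write $\rho F=\int F_x\,\rho(dx)$. Take
$$\rho=\mu+\mu F+\mu F^2+\cdots.$$
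Then $1\le\rho(\Omega)\le2$ and $\rho-\rho F=\mu$. Put $\lambda=\int\lambda_x\,\rho(dx)$, a linear functional on $V$. Integrating (21) gives
$$\int\Lambda_x\,\rho(dx)=\big(1+(n-1+n^{-3})\rho(\Omega)\big)\mu+\mathcal L\lambda.\tag{22}$$

Apply both sides to $g-\mu(g)$, where $g\in V$. The left side vanishes by Lemma 5. The right side equals $-\lambda(g)$ times the probability that step 0 is stable, and that probability is positive. Therefore $\lambda=0$, and (22) is a multiple of $\mu$.

Now draw the anchor from $\rho/\rho(\Omega)$ and run the scheme. Condition the whole experiment on success, and put the points in random order. The resulting intensity is a multiple of $\mu$ with total mass $n$, so each point has distribution $\mu$. The sample is exact on $V$ by Lemma 5.

*Variance.* Consider the anchor, the passive points and the steered points in turn. Lemmas 5 and 6 give
$$\Phi_x\le n^{-6}\delta_x+Mn^{-6}\mu'+4q\nu,$$
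where the middle term uses the bound on failure given $u_i$. Hence $F_x\le\delta_x/2+(5q/c)\mu$. Substituting this into $\rho=\mu+\rho F$ gives $\rho\le(22q/c)\mu$.

Suppose that $\mu(f)=0$. Before conditioning on success, the anchor satisfies $E\lambda_x(f)^2\le(22q/c)\mu(f^2)$. Also $\|f\|^2\le\mu(f^2)/c$ and $(p+1)\mu'(f^2)\le(n+1)\mu(f^2)$. Conditioning on success multiplies a second moment by at most $(1-n^{-6})^{-1}$. So (10), Lemma 7 and (9) give
$$n\operatorname{Var}(\hat I)^{1/2}\le\frac{\sqrt{(n+1)/(1-\varepsilon)}+C\sqrt{Pq/c}}{\sqrt{1-n^{-6}}}\,\mu(f^2)^{1/2}\le(1+C\varepsilon)\sqrt{n\mu(f^2)}.$$
For a general $f$ and any $g\in V$, apply this to $f-g-\mu(f-g)$, which has the same integration error as $f$. □

**6. Monomial nets on the cube.** Let $\tau(y)=2\operatorname{dist}(y,\mathbb Z)$. Choose a coordinate $j$ uniformly from $\{1,\dots,d\}$, and choose $z\sim U[0,1]^d$ independently. Put $\gamma(s)^j=\tau(z^j+s)$, and hold the other components of $\gamma(s)$ at those of $z$. This path moves parallel to an axis and is reflected at the faces of the cube. It is stationary, and its marginal distribution is uniform.

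LEMMA 8. *The space $V=\{g\in\mathcal S_{m,r}:\nu(g)=0\}$ is $(K,P,L)$-regular for this path, with $K=C2^m(m+1)^{d-1}$, $P=d$ and $L=C2^m$.*

PROOF. First take a univariate $g\in\mathcal P_k$. Then $\tilde g=g\circ\tau$ is a continuous piecewise polynomial with period 1 and mesh $w=2^{-k-1}$. In terms of its Fourier coefficients $c_l$,
$$\omega_h(g)^2=\sum_{l\ne0}|c_l|^2\Big(1-\frac{\sin^2(\pi lh)}{(\pi lh)^2}\Big).$$
Because $1-(\sin u/u)^2\ge\min(1,u^2)/4$, we obtain
$$\|\tilde g(\cdot+s)-\tilde g\|\le4\omega_h(g)\qquad\text{for }|s|\le h.\tag{23}$$

We claim that
$$\sup_y|\tilde g(y+s)-\tilde g(y)|^2\le C2^k\omega_h(g)^2\qquad\text{for }0\le s\le h.\tag{24}$$
Write $s=s_1+s_2$, where $s_1$ is a nonnegative multiple of $w$ and $0\le s_2<w$. The increment over $s_1$ is a piecewise polynomial of mesh $w$, so (1) and (23) bound it. The increment over $s_2$ is at most $s_2\sup|\tilde g'|$. On polynomials $\psi$ of degree at most $r$, the map $\psi'\mapsto(\psi(\cdot+u)-\psi)/u$ is invertible for each $u\in[0,1/2]$ and continuous in $u$, being the identity at $u=0$. By compactness and rescaling, on each cell $[a,a+w]$,
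$$s_2^2\sup|\tilde g'|^2\le\frac Cw\int_a^{a+w/2}|\tilde g(y+s_2/2)-\tilde g(y)|^2\,dy.$$
Another use of (23) proves (24).

Next take $0<s\le w$. If $y$ and $y+s$ lie in one cell, then Markov's inequality for polynomials bounds $|\tilde g'(y+s)-\tilde g'(y)|$ by $Cs/w$ times the maximum of $|\tilde g'|$ on that cell. The remaining values of $y$ occupy length $s$ in each cell. Applying (1) cell by cell gives
$$\|\tilde g'(\cdot+s)-\tilde g'\|^2\le Cs\sum_{\text{cells}}\sup|\tilde g'|^2\le C\frac sw\|\tilde g'\|^2.$$
For $s>w$ the last bound is trivial. On each line parallel to an axis, a function in $\mathcal S_{m,r}$ belongs to $\mathcal P_m$. This proves (R3).

For general $d$ we have $\omega_h^2=d^{-1}\sum_j\omega_{h,j}^2$, where $\omega_{h,j}$ refers to motion in coordinate $j$. The Efron–Stein inequality gives $\|g\|^2\le\sum_j\omega_{1,j}(g)^2$ for $g\in V$, so we may take $P=d$.

Fix $j$, and let $\kappa$ range over the shapes in the other $d-1$ coordinates with $|\kappa|\le m$. Let $\psi_{\kappa a}$ be an orthonormal basis of $\mathcal W_\kappa$, so that $\sum_a\psi_{\kappa a}^2\le C2^{|\kappa|}$ by (1). Any $g\in\mathcal S_{m,r}$ can be written
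$$g(x)=\sum_{\kappa,a}g_{\kappa a}(x^j)\,\psi_{\kappa a}(x^{-j}),\qquad g_{\kappa a}\in\mathcal P_{m-|\kappa|},$$
where $x^{-j}$ omits component $j$. Then $\omega_{h,j}(g)^2=\sum_{\kappa,a}\omega_h(g_{\kappa a})^2$. By (24) and Cauchy–Schwarz, a squared increment of $g$ along the path in direction $j$, over a time at most $h$, is bounded by
$$\omega_{h,j}(g)^2\sum_\kappa C2^{m-|\kappa|}2^{|\kappa|}\le C2^m(m+1)^{d-1}\omega_h(g)^2.$$
This is (R2). The same calculation with (1) in place of (24) gives the first part of (R1). □

THEOREM 2. *Let $d,r\ge1$, $c>0$ and $\varepsilon>0$. There is a constant $C_*=C_*(d,r,c,\varepsilon)$ with the following property. For every probability distribution $\mu\ge c\,U[0,1]^d$ on $[0,1]^d$, every $m\ge0$ and every*
$$n\ge C_*2^m(m+1)^{d+2},\tag{25}$$
*there are random points $x_1,\dots,x_n$, each distributed as $\mu$, that with probability one form a continuous monomial net for $\mu$ of level $m$ and degree $r$. For every $f\in L^2(\mu)$, the estimate $\hat I$ is unbiased and*
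$$\operatorname{Var}(\hat I)\le\frac{1+\varepsilon}{n}\min_{g\in\mathcal S_{m,r}}\operatorname{Var}_\mu(f-g).\tag{26}$$

PROOF. We may assume that $\varepsilon\le1/2$. With the constants of Lemma 8, condition (20) holds at $n=C_*2^m(m+1)^{d+2}$ for large $C_*$, because there $\log nL\le C(m+1)\log C_*$. It continues to hold for larger $n$, because $n/(\log nL)^3$ is increasing in that range. Constants are integrated exactly by any average, so Theorem 1 gives the result. □

THEOREM 3. *In Theorem 2, let $n\ge\max(C_*,2)$ and take the largest $m$ allowed by (25). Let $\alpha$ be an integer with $1\le\alpha\le r$. The following hold with $C$ depending only on $d$, $r$, $c$ and $\varepsilon$.*

*(a) With probability one, for all continuous $f$ with $\|f\|_{\alpha,\infty}<\infty$,*
$$|\hat I-I|\le Cn^{-\alpha}(\log n)^{\alpha(d+2)+d-1}\|f\|_{\alpha,\infty}.$$
*For each such $f$,*
$$\operatorname{Var}(\hat I)^{1/2}\le Cn^{-\alpha-1/2}(\log n)^{\alpha(d+2)+d-1}\|f\|_{\alpha,\infty}.$$

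*(b) If in addition $\mu$ has a density bounded above by $c'$, then*
$$\operatorname{Var}(\hat I)^{1/2}\le C\sqrt{c'}\,n^{-\alpha-1/2}(\log n)^{\alpha(d+2)}\|f\|_{\alpha,2}.$$

*(c) For every $f\in L^2(\mu)$, $\operatorname{Var}(\hat I)=o(1/n)$ as $n\to\infty$.*

PROOF. The choice of $m$ gives $2^{-m}\le C(\log n)^{d+2}/n$. Exactness gives $|\hat I-I|\le2\sup|f-g|$ for all $g\in\mathcal S_{m,r}$. Parts (a) and (b) now follow from Lemma 1 and (26). The spaces $\mathcal S_{m,r}$ increase with $m$, and their union is dense among the continuous functions, hence in $L^2(\mu)$. This proves (c). □

REMARK 1. One sequence of samples can serve every $\alpha$. Let $r$ tend to infinity with $n$, so slowly that $C_*\le\log n$ for large $n$. Since $\mathcal S_{m,r}\supseteq\mathcal S_{m,\alpha}$ once $r\ge\alpha$, Theorem 3 then holds for each $\alpha$ and all large $n$, with $d+3$ in place of $d+2$ and a constant depending on $\alpha$ in place of $r$.

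6.1. *The uniform distribution.* For uniform $\mu$, the case $m=0$ of Theorem 2 gives stochastic quadrature formulas with equal coefficients of every degree. Haber [15] constructed these through degree 3. Combining them with a linear code, as Kuperberg [19] does for deterministic cubature, gives monomial nets in the original sense of [23], with no continuity requirement.

THEOREM 4. *For $d,r,m\ge1$ there are $n\le C2^m(m+1)^{rd+d-1}$ random points, each uniform on $[0,1]^d$, such that with probability one*
$$\frac1n\sum_i1_B(x_i)\psi(x_i)=\int_B\psi(x)\,dx$$
*for every elementary interval $B$ of volume $2^{-m}$ and every polynomial $\psi$ of degree at most $r$ in each variable.*

PROOF. Label the grid cubes of side $2^{-m}$ by their digit arrays $a\in\mathbb F_2^{md}$. The mean of $1_B\psi$ over cube $a$ is the indicator of $B$ times a polynomial of degree at most $r$ in each coordinate of the cube's corner. It is therefore a combination of characters $(-1)^{v\cdot a}$ with $v\in\mathcal K$. Here $\mathcal K$ consists of the arrays that, for some $\kappa$ with $|\kappa|=m$, have at most $r$ ones beyond position $k_j$ in each coordinate $j$. We have $|\mathcal K|\le2^m(m+1)^{rd+d-1}$.

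Choose $\ell$ with $|\mathcal K|\le2^\ell<2|\mathcal K|$. By a union bound, some binary $md\times\ell$ matrix $R$ has $R^{\mathsf T}v\ne0$ for every nonzero $v\in\mathcal K$. Take the cubes $Ru+a_*$ for $u\in\mathbb F_2^\ell$, with $a_*$ uniformly random. Every nonconstant character from $\mathcal K$ averages to zero over them. In each cube, place a scaled copy of the sample from Theorem 2 for uniform $\mu$ at level 0, drawn independently of $a_*$. Each copy reproduces the mean of $1_B\psi$ over its cube, and its size depends only on $d$ and $r$. □

6.2. *What cannot be improved.* The exponents $\alpha$ and $\alpha+1/2$ in Theorem 3 are optimal among all methods, already for uniform $\mu$ and functions of one variable [21]. The next two examples concern the sample size and the hypothesis on $\mu$.

EXAMPLE 1. The size in (25) is within a factor $O((m+1)^3)$ of the best bound valid for all of our $\mu$. Because $\dim\mathcal W_k\ge2^{k-1}$, the space $V$ of Lemma 8 has dimension $D\ge2^m(m+1)^{d-1}/C$. The functionals on $V$ given by $n$ nodes with arbitrary real weights form a locally Lipschitz image of a subset of $\mathbb R^{(d+1)n}$. They are a null set if $(d+1)n<D$. The densities $1+g$, with $g\in V$ and $\sup|g|<1/2$, give an open set of functionals. So almost all of these densities need at least $D/(d+1)$ nodes, even with unequal weights.

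EXAMPLE 2. The lower bound on $\mu$ cannot be dropped. Let $\mu$ have density $2x^1$, and put $h=(2n)^{-1/2}$. If each $x_i$ has distribution $\mu$, then with probability at least $1/2$ no point has $x^1\le h$. Take $f(x)=h^\alpha\psi(x^1/h)$, where $\psi\ge0$ is a fixed smooth bump supported in $(0,1)$. Then $\|f\|_{\alpha,\infty}$ is bounded independently of $n$, while the RMSE is at least $\mu(f)/\sqrt2$, which has order $n^{-1-\alpha/2}$. For $\alpha\ge2$ this exceeds the bound of Theorem 3 by a power of $n$.

**7. Discussion.** For distributions with a uniform component, dependence among equally weighted points can do the work of a large space of control variates. The sample needs to exceed the dimension of that space by only a cubed logarithm. The digit structure of the uniform distribution is used only for the steered points, which are a small part of the sample.

The constants in Section 6 grow with $d$, but Theorem 1 makes no reference to the dimension. As an illustration, let $V$ be the real trigonometric polynomials on a symmetric set of $D$ nonzero frequencies $l\in\mathbb Z^d$ of Euclidean length at most $R$. With positive probability a standard Gaussian vector $\theta$ has $1/(4D)\le|l\cdot\theta|\le2DR$ for all of them. Fix such a $\theta$, and use the path $\gamma(s)=z+4Ds\theta\bmod1$ with $z$ uniform. Increments of functions in $V$ lie in $V$, so the calculation behind (23) gives $K=16D$ and $P=4$. The bound $|e^{iu}-1|^2\le2|u|$ gives $L=32\pi D^2R$. Theorem 1 therefore applies to every $\mu\ge c\nu$ once $n\ge C\varepsilon^{-3}c^{-1}D(\log nR)^3$, with $C$ absolute. The frequencies may be concentrated on the most important variables.

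These are existence results. The scheme uses the integrals $\mu(g)$ of a basis of $V$, as control variates do. It has infinitely many digit steps, and it is not extensible in $n$. We have not tested it numerically, and the constants in the proofs are large. It remains open whether the factor $(m+1)^3$ between Theorem 2 and Example 1 can be removed.
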